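# Cascading Non-Stationary Bandits Without Peeling: A Short Proof of the Regret Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranker that learns from clicks must cope with changes in its users' preferences. For abrupt changes in the cascade model, Li and de Rijke (2019) gave gap-dependent regret upper bounds for two algorithms, CascadeDUCB and CascadeSWUCB. We prove both bounds, with their stated constants, by one short argument whose only imported result is Hoeffding's lemma. The argument bounds the expected amount by which a confidence bound fails, instead of the probability that it fails. This quantity is the integral of a single Chernoff bound, so the random sample size requires neither peeling nor a union bound. The resulting regret bounds are somewhat stronger than the original ones.

## 1 Introduction

In online learning to rank, an agent repeatedly shows $K$ out of $L$ items and learns from clicks. When preferences change, it must forget old observations. Li and de Rijke [2019] study two ways of doing so: CascadeDUCB discounts the past, and CascadeSWUCB keeps a sliding window. Their main results, Theorems 1 and 2, are upper bounds on the regret of these algorithms.

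Their proofs separate the steps in which all confidence intervals hold from those in which some interval fails. The probability of failure is delicate, because the number of observations is random and adaptive. It is taken from a self-normalized inequality of Garivier and Moulines [2011]. That inequality is proved by *peeling*: the possible sample sizes are cut into geometric ranges, which are treated separately.

This probability is not needed. Let $d$ be the error of an empirical mean of $N$ adaptively collected observations in $[0,1]$, and let $c=\sqrt{\beta/N}$ be its confidence radius. For a fixed number $y$, the event $c\le y\le d$ forces $N\ge\beta/y^2$, so one Chernoff bound shows that its probability is at most $e^{-2\beta}$. Therefore
$$
\mathbb E[(d-c)_+]=\int_0^1\mathbb P(c\le y\le d)\,dy\le e^{-2\beta}.
$$
We show that this estimate suffices for the whole analysis.

Our contributions are as follows. (1) We give one self-contained proof of both upper bounds, with no event on which all confidence intervals are required to hold. (2) We remove the factor $L$ from the cost of a breakpoint, and one of the three terms from the bound for CascadeDUCB. (3) We include the exploration constant $\epsilon=1/2$, which Li and de Rijke use in their experiments but exclude from their theorems.

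## 2 Background

Write $x_+=\max(x,0)$. The set of items is $\mathcal D=\{1,\dots,L\}$, and a list $\mathcal R$ is a sequence of $K$ distinct items. We assume $1\le K<L$, since there is no regret when $K=L$.

### 2.1 Cascade Model

In the cascade model [Craswell et al., 2008], each item $a$ attracts the user independently with probability $\alpha(a)$. The user reads down the list, clicks the first attractive item, and stops. The probabilities of a click and of examining the $k$-th item are
$$
r(\mathcal R,\alpha)=1-\prod_{a\in\mathcal R}(1-\alpha(a)),\qquad
p(\mathcal R,\mathcal R(k))=\prod_{i<k}\bigl(1-\alpha(\mathcal R(i))\bigr).
$$
Set $p(\mathcal R,a)=0$ for $a\notin\mathcal R$. Splitting a click according to its position gives
$$
\sum_a p(\mathcal R,a)\,\alpha(a)=r(\mathcal R,\alpha)\le1. \tag{1}
$$
Also, for every $\alpha'\in[0,1]^L$,
$$
|r(\mathcal R,\alpha')-r(\mathcal R,\alpha)|\le\sum_a p(\mathcal R,a)\,|\alpha'(a)-\alpha(a)|. \tag{2}
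$$
To see this, change $\alpha$ into $\alpha'$ one item at a time, from the bottom of the list upwards. When $a$ is changed, the factors above it have product $p(\mathcal R,a)$, and those below it lie in $[0,1]$.

### 2.2 Cascading Bandits

In the online problem [Kveton et al., 2015], the agent chooses a list $\mathcal R_t$ at each step $t$. The attraction indicators $A_t(a)\in\{0,1\}$ are then drawn independently of each other and of the past. Let $O_t(a)$ indicate that $a$ is examined. The agent sees $A_t(a)$ exactly when $O_t(a)=1$.

Let $\mathcal F_t$ be the history up to and including the choice of $\mathcal R_t$. Then $\mathbb E[O_t(a)\mid\mathcal F_t]=p(\mathcal R_t,a)$. Whether $a$ is examined depends only on the items above it, so conditioning on $\mathcal F_t$ and $O_t(a)$ does not change the law of $A_t(a)$.

We use Hoeffding's lemma [Hoeffding, 1963]: if $Z$ takes values in $[0,1]$ and $\lambda\in\mathbb R$, then
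$$
\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/8}. \tag{3}
$$

## 3 Cascading Non-Stationary Bandits

We recall the problem and the algorithms of Li and de Rijke [2019].

### 3.1 Problem Setup

The means $\alpha_t(a)=\mathbb E A_t(a)$ form a fixed, unknown sequence. A *breakpoint* is a step $t$ with $\alpha_t\ne\alpha_{t-1}$, and $\Upsilon_n$ counts the breakpoints up to step $n$. Fix a list $\mathcal R_t^*$ of $K$ most attractive items at each step. The regret is
$$
R(n)=\sum_{t=1}^n\mathbb E\bigl[r(\mathcal R_t^*,\alpha_t)-r(\mathcal R_t,\alpha_t)\bigr]\le n.
$$
The gap of item $a$, which Li and de Rijke denote by $\Delta_{a,K}$, is
$$
\Delta_a=\min\{\alpha_t(b)-\alpha_t(a):\ t\le n,\ a\notin\mathcal R_t^*,\ b\in\mathcal R_t^*\}.
$$
We assume that the gaps are positive, as the bounds are otherwise vacuous. An item that is always optimal has $\Delta_a=\infty$ and $1/\Delta_a=0$. All other items have $\Delta_a\le1$, and there are at least $L-K$ of them.

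### 3.2 Algorithms

Both algorithms give a weight $w_j\in[0,1]$ to an observation of age $j\ge0$. The statistics available at the start of step $t$ are
$$
N_t(a)=\sum_{s<t}w_{t-1-s}O_s(a),\qquad X_t(a)=\sum_{s<t}w_{t-1-s}O_s(a)A_s(a).
$$
The agent shows, in any order, $K$ items with the largest indices
$$
U_t(a)=\frac{X_t(a)}{N_t(a)}+\sqrt{\frac{\kappa\ln h_t}{N_t(a)}}.
$$
When $N_t(a)=0$, the index may be any value that is at least $1$. This covers the original convention $x/0=1$. As in the text of Li and de Rijke, $N_t$ counts examinations, although one line of their pseudocode is written with displayed items.

The parameters are an exploration constant $\epsilon$ and either a discount $\gamma$ or a window $\tau$.

| | $w_j$ | $h_t=\sum_{j<t}w_j$ | $h=\sum_j w_j$ | $\kappa$ | $v$ |
|---|---|---|---|---|---|
| CascadeDUCB | $\gamma^j$ | $(1-\gamma^t)/(1-\gamma)$ | $1/(1-\gamma)$ | $4\epsilon$ | $\gamma^h$ |
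| CascadeSWUCB | $\mathbf 1\{j<\tau\}$ | $\min(t,\tau)$ | $\tau$ | $\epsilon$ | $1$ |

The number $v$ is used only in the analysis. It satisfies $w_j\ge v$ for all $j<h$.

## 4 Analysis

We state the two bounds and then compare them, and their proof, with the originals.

### 4.1 Regret Upper Bound

**Theorem 1.** *For $\epsilon\ge1/2$ and $\gamma\in(1/2,1)$, CascadeDUCB satisfies*
$$
R(n)\le2\Upsilon_n\frac{\ln(1-\gamma)}{\ln\gamma}
+\sum_{a\in\mathcal D}\frac{32\epsilon}{\Delta_a\gamma^{1/(1-\gamma)}}\lceil n(1-\gamma)\rceil\ln\frac1{1-\gamma}. \tag{4}
$$

The proof has four steps and is given in full in Appendix A.1.

*Step 1.* We set aside the steps just after a breakpoint, at a cost of one each.

*Step 2.* At the other steps, we bound the expected excess of an estimation error over its confidence radius.

*Step 3.* We bound the regret by these excesses and by the radii of the examined items.

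*Step 4.* We sum the radii with one integral.

**Theorem 2.** *For $\epsilon\ge1/2$ and every integer $\tau\ge2$, CascadeSWUCB satisfies*
$$
R(n)\le\Upsilon_n\tau+\Bigl(\ln\tau+\frac{Ln}{\tau}\Bigr)\log_2\tau
+\sum_{a\in\mathcal D}\frac{8\epsilon}{\Delta_a}\Bigl\lceil\frac n\tau\Bigr\rceil\ln\tau. \tag{5}
$$

The four steps apply unchanged. Appendix A.2 substitutes the parameters.

### 4.2 Discussion

**The original theorems follow.** Let $\epsilon\in(1/2,1)$ and $\ell=\ln\bigl(1+4\sqrt{1-1/(2\epsilon)}\bigr)$, so that $0<\ell<\ln4$. The bound in Theorem 1 of Li and de Rijke is the sum over $a$ in (4) plus
$$
L\Upsilon_n\frac{\ln[(1-\gamma)\epsilon]}{\ln\gamma}+\frac{4L\ell}{1-1/e}\lceil n(1-\gamma)\rceil\ln\frac1{1-\gamma}.
$$
Since $L\ge2$ and $\epsilon<1$, it follows from (4), even without the last term. Their appendix derives that term with $\ell$ in the denominator, together with an additional $2L/(1-\gamma)$. Inequality (4) implies both versions.

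The bound in their Theorem 2, which is defined for $\tau\ge2$, is the sum over $a$ in (5) plus
$$
L\Upsilon_n\tau+\frac{L\ln^2\tau}{\ell}+\frac{2Ln}{\tau}\Bigl\lceil\frac{\ln\tau}{\ell}\Bigr\rceil.
$$
It follows from (5), because $L\ge2$ and $\log_2\tau<2\ln\tau/\ell$. This expression diverges as $\epsilon\downarrow1/2$, whereas (5) does not. Their lower bound is a separate result, which we do not treat.

**What has been simplified.** The original proof is carried out once for each algorithm and imports its main estimates. The following parts of it are no longer needed.

| Original proof | This proof |
|---|---|
| Self-normalized inequalities, proved by peeling with a tuned grid [Garivier and Moulines, 2011] | One Chernoff bound, integrated over its level |
| A separate comparison of the bias with half of the random radius | A constant factor in that Chernoff bound |
| A failure event and a union bound over all items | An average with the weights in (1) |
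| Counts for each pair of a suboptimal and an optimal item [Kveton et al., 2015], summed by a lemma on sorted gaps [Kveton et al., 2014] | One integral for each item |

We keep two elementary ideas from that proof: the telescoping behind (2), and the division of time into blocks. Both are proved where they are used.

## 5 Related Work

The closest work is that of Li and de Rijke [2019], whose argument also appears in the thesis of Li [2021]. We know of no other proof of their bounds. Wang et al. [2019] study the same problem with different algorithms, based on change-point detection, and assume that breakpoints are well separated. Chen et al. [2021] analyze a sliding-window algorithm for general triggered semi-bandits. Their confidence radius depends on the horizon, and their gap-dependent bound has an additional factor $K$.

Inequality (2) comes from the product decomposition of Kveton et al. [2015], and is an instance of the smoothness condition of Wang and Chen [2017]. Kveton et al. also match displayed items with missed ones and replace examination probabilities by indicators, as we do. Counting in blocks follows Garivier and Moulines [2011]. Discarding radii below the gap is a standard device, called clipping by Simchowitz and Jamieson [2019].

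The fixed-level estimate (6) below is a weighted form of a known inequality for martingale ratios; see de la Peña [1999] and, for bandits, Combes and Proutiere [2014]. Integrating over a Chernoff parameter is related to the method of mixtures [Robbins, 1970]. Paying for the expected shortfall of an optimal index occurs in gap-free analyses [Audibert and Bubeck, 2009; Russo and Van Roy, 2014]. Our contribution is to integrate (6) into Lemma 3, and to show that this lemma yields the gap-dependent bounds with no loss in their constants. We use it only at deterministic times, so the obstruction to time-uniform bounds for discounted estimators found by Wu [2026] does not arise.

## 6 Conclusion

The regret bounds for CascadeDUCB and CascadeSWUCB follow from Hoeffding's lemma once the failure of a confidence bound is measured by its size. The proof uses the reward only through its symmetry, its monotonicity, and (1)–(2). A natural next question is which models with several clicks admit the same argument.

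## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- W. Chen, L. Wang, H. Zhao, and K. Zheng. Combinatorial semi-bandit in the non-stationary environment. *UAI*, 2021. arXiv:2002.03580.
- R. Combes and A. Proutiere. Unimodal bandits: Regret lower bounds and optimal algorithms. *ICML*, 2014. arXiv:1405.5096.
- N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. *WSDM*, 2008.
- V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, 27(1):537–564, 1999.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011. Long version: arXiv:0805.3415.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014.
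- B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015. arXiv:1502.02763.
- C. Li. *Optimizing Ranking Systems Online as Bandits*. PhD thesis, 2021. arXiv:2110.05807.
- C. Li and M. de Rijke. Cascading non-stationary bandits: Online learning to rank in the non-stationary cascade model. *IJCAI*, 2019. arXiv:1905.12370.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41:1397–1409, 1970.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39:1221–1243, 2014.
- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- L. Wang, H. Zhou, B. Li, L. R. Varshney, and Z. Zhao. Nearly optimal algorithms for piecewise-stationary cascading bandits. arXiv:1909.05886, 2019.
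- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017. arXiv:1703.01610.
- Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643, 2026.

## A Proofs

Let $d_t(a)=X_t(a)/N_t(a)-\alpha_t(a)$ be the estimation error, and let $c_t(a)=\sqrt{\kappa\ln h/N_t(a)}$. Since $h_t\le h$, the radius $c_t(a)$ is at least the one used by the algorithm. When $N_t(a)=0$, we take the error to be $0$ and every radius to be $\infty$.

Fix an integer $J\ge1$ and a real number $q>2$, both to be chosen later, and put
$$
\sigma=\sum_{j\ge J}w_j,\qquad \theta=1-\frac2q,\qquad B=\frac{4\kappa\ln h}{v}.
$$
In both theorems $B\ge2\ln2>1$, and the sum over $a$ in (4) or (5) equals
$$
\Gamma=\Bigl\lceil\frac nh\Bigr\rceil\sum_a\frac{2B}{\Delta_a}\ \ge\ \frac{2Bn}{h}.
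$$

### A.1 Proof of Theorem 1

Steps 1–4 hold for both algorithms.

**Step 1: Breakpoints.** Call a step $t$ *settled* if there is no breakpoint in $(t-J,t]$. At most $\Upsilon_nJ$ steps are unsettled, and each has regret at most $1$.

**Step 2: The expected excess.**

**Lemma 3.** *Fix a settled step $t$ and an item $a$, and write $N=N_t(a)$ and $d=d_t(a)$. Let $\beta>0$, and let $f:[-\infty,\infty]\to[0,M]$ be nondecreasing. Then, for either sign,*
$$
\mathbb E\Bigl[\bigl(f(\pm d)-f(\sqrt{\beta/N})\bigr)_+\Bigr]\le Me^{4\sigma-2\beta}.
$$

*Proof.* Let $S=\sum_{s<t}w_{t-1-s}O_s(a)(A_s(a)-\alpha_s(a))$. Since $t$ is settled, $|Nd-S|\le\sigma$. Fix $y\in(0,1]$. For $s=t-1,\dots,1$ in turn, apply (3) conditionally on $\mathcal F_s$ and $O_s(a)$. As $w_j^2\le w_j$, this gives
$$
\mathbb E\exp(\pm4yS-2y^2N)\le1.
$$
If $\sqrt{\beta/N}\le y\le\pm d$, the exponent is at least $4y(yN-\sigma)-2y^2N\ge2\beta-4\sigma$. By Markov's inequality,
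$$
\mathbb P\bigl(\sqrt{\beta/N}\le y\le\pm d\bigr)\le e^{4\sigma-2\beta}. \tag{6}
$$
For $y\notin(0,1]$ this event is empty. The expectation in the lemma equals
$$
\int_0^M\mathbb P\bigl(f(\sqrt{\beta/N})<x\le f(\pm d)\bigr)\,dx,
$$
and the event in the integral implies the event in (6) with $y=\inf\{z:f(z)\ge x\}$. ∎

**Step 3: The regret of a settled step.** Fix a settled step $t$, and omit it from the notation except in $\mathcal R_t$ and $h_t$. Define
$$
\xi(b)=(\alpha(b)-U(b))_+,\qquad f_a(z)=\min(z,1)\,\mathbf 1\{z\ge\Delta_a\}.
$$
Put $G(a)=\max\{f_a(2c(a)),\,f_a(2d(a)/\theta)\}$ for $a\notin\mathcal R^*$, and $G(a)=0$ for $a\in\mathcal R^*$.

Let $a\in\mathcal R_t\setminus\mathcal R^*$ and $b\in\mathcal R^*\setminus\mathcal R_t$, and put $g=\alpha(b)-\alpha(a)$. Since $U(b)\le U(a)$ and $\frac1q+\frac12+\frac\theta2=1$,
$$
g\le\xi(b)+c(a)+d(a)\le\max\{q\xi(b),\ 2c(a),\ 2d(a)/\theta\}.
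$$
The function $f_a$ is nondecreasing, and $f_a(g)=g$ because $\Delta_a\le g\le1$. Hence $g\le q\xi(b)+G(a)$, that is,
$$
\alpha(b)-q\xi(b)\le\alpha(a)+G(a).
$$
This also holds when $a=b$. Match the items common to the two lists with themselves, and match the rest arbitrarily. As $r$ is symmetric and nondecreasing in the attraction probabilities,
$$
r\bigl(\mathcal R^*,(\alpha-q\xi)_+\bigr)\le r\bigl(\mathcal R_t,\min(\alpha+G,1)\bigr).
$$
Applying (2) to each side gives
$$
r(\mathcal R^*,\alpha)-r(\mathcal R_t,\alpha)\le q\sum_b p(\mathcal R^*,b)\,\xi(b)+\sum_{a\notin\mathcal R^*}p(\mathcal R_t,a)\,G(a). \tag{7}
$$

We now use Lemma 3 twice. If $t=1$, then $\xi=0$. Otherwise $\xi(b)=\bigl(-d(b)-\sqrt{\kappa\ln h_t/N(b)}\bigr)_+$ and $-d(b)\le\alpha(b)$. The lemma with $f(z)=\min(z_+,\alpha(b))$ and $\beta=\kappa\ln h_t$ therefore gives
$$
\mathbb E\,\xi(b)\le\alpha(b)\,e^{4\sigma}h_t^{-2\kappa}.
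$$
For $a\notin\mathcal R^*$, the difference $G(a)-f_a(2c(a))$ is nonnegative. The lemma with $f(z)=f_a(2z/\theta)$ and $\beta=\theta^2\kappa\ln h$ gives
$$
\mathbb E\bigl[G(a)-f_a(2c(a))\bigr]\le e^{4\sigma}h^{-2\kappa\theta^2}.
$$
In the first sum of (7) the weights are deterministic, and we use (1). In the second, $p(\mathcal R_t,a)=\mathbb E[O(a)\mid\mathcal F_t]\le1$, and $c(a)$ is $\mathcal F_t$-measurable. So the expected regret of step $t$ is at most
$$
e^{4\sigma}\Bigl(q\,h_t^{-2\kappa}\mathbf 1\{t\ge2\}+(L-K)h^{-2\kappa\theta^2}\Bigr)
+\sum_{a:\Delta_a<\infty}\mathbb E\bigl[O_t(a)f_a(2c_t(a))\bigr]. \tag{8}
$$

**Step 4: Summing the radii.** Divide the $n$ steps into at most $\lceil n/h\rceil$ consecutive blocks of length at most $\lceil h\rceil$. Fix an item $a$ with $\Delta_a\le1$. If it has been examined $m\ge1$ times earlier in the current block, then $N_t(a)\ge vm$, and so $2c_t(a)\le\sqrt{B/m}$. The sum of $O_t(a)f_a(2c_t(a))$ over one block is therefore at most
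$$
1+\sum_{m\ge1}f_a\bigl(\sqrt{B/m}\bigr)\le1+\int_0^{B/\Delta_a^2}\min\bigl(1,\sqrt{B/x}\bigr)\,dx=\frac{2B}{\Delta_a}-(B-1).
$$
There are at least $L-K$ such items. Summing (8) over the settled steps and adding Step 1, we obtain
$$
R(n)\le\Upsilon_nJ+\Gamma+e^{4\sigma}q\sum_{t=2}^nh_t^{-2\kappa}
+(L-K)\Bigl(e^{4\sigma}nh^{-2\kappa\theta^2}-(B-1)\Bigl\lceil\frac nh\Bigr\rceil\Bigr). \tag{9}
$$

**The parameters of CascadeDUCB.** Here $h>2$, $\kappa\ge2$ and $v=\gamma^h\le1/e$, so $B\ge8e\ln h$. If $h\le10$, then $2B\ge h$, so $\Gamma\ge n$ and (4) is trivial.

Let $h>10$, and take $q=4$ and $J=\lfloor2\ln(1-\gamma)/\ln\gamma\rfloor$. Then $2\kappa\theta^2\ge1$ and $\sigma=h\gamma^J\le1/(h\gamma)\le1/4$. Since $h_t\ge t\gamma^t$, we have $1/h_t=1/h+\gamma^t/h_t\le1/h+1/t$. Together with $h_t\ge1$, this gives
$$
\sum_{t=2}^nh_t^{-2\kappa}\le\sum_{t=2}^n\Bigl(\frac2{h^2}+\frac2{t^2}\Bigr)\le3\Bigl\lceil\frac nh\Bigr\rceil.
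$$
The last two terms of (9) thus sum to at most $(L-K)\lceil n/h\rceil(13e+1-B)$. This is negative, because $B\ge8e\ln10>18e$. Hence $R(n)\le\Upsilon_nJ+\Gamma$, which proves (4). ∎

### A.2 Proof of Theorem 2

Put $q=\log_2\tau\ge1$, so that $B=4\epsilon\ln\tau\ge q\ln4$. If $q\le4$, then $\tau=2^q\le4q$ by convexity. The right side of (5) is then at least $(Lq+2B)n/\tau\ge n$, and (5) is trivial.

Let $q>4$, and use (9) with this $q$ and with $J=\tau$. Then $\sigma=0$, $2\kappa\ge1$ and $B-1\ge q$. Moreover,
$$
\sum_{t=2}^nh_t^{-2\kappa}\le\ln\tau+\frac n\tau,\qquad
\tau^{-2\kappa\theta^2}\le\tau^{-\theta^2}=\frac{2^{4-4/q}}{\tau}\le\frac{2q}{\tau}.
$$
The last inequality is an equality at $q=4$, and $2^{-4/q}/q$ decreases for $q\ge4$. Therefore
$$
R(n)\le\Upsilon_n\tau+\Gamma+q\Bigl(\ln\tau+\frac n\tau\Bigr)+(L-K)\frac{qn}{\tau}.
$$
Since $K\ge1$, this proves (5). ∎
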